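# Continuous branches of Lipschitz-stable efficient solutions in multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A tilt-stable minimizer lies on a Lipschitz branch of minimizers of the linearly perturbed problems. Its multi-objective counterpart, L-stability, asks only for the Aubin property of the strictly efficient set. We ask whether a continuous branch still exists, and show that in general it does not. For every $p\ge2$ we construct an unconstrained problem with $p$ objectives of class $\mathcal C^{1,1}$, all but one linear, whose strictly efficient set is Hausdorff Lipschitz under small linear perturbations but has no continuous selection near the zero perturbation. We then consider locally Lipschitz objectives and closed feasible sets that are definable in an o-minimal structure, for instance semialgebraic. If $p=2$, every L-stable solution lies on a Lipschitz branch. For any $p$, it lies on a continuous branch if the strictly efficient set has dimension $p-1$ at that solution, or if the problem is locally unconstrained and of class $\mathcal C^2$. No convexity is assumed.

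**Keywords** Multi-objective programming · Aubin property · Tilt-stability · Continuous selection · O-minimal structure

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53 · 54C65

## 1 Introduction

A basic task in optimization is to describe how solutions respond to a change in the data. For one objective and linear perturbations, the standard notion is the *tilt-stability* of Poliquin and Rockafellar [15]: the perturbed local minimizer is unique and depends on the perturbation in a Lipschitz way. Levy et al. [12] extended it to *full-stability*. In many problems the Aubin property, although it allows several solutions, already forces a single Lipschitz branch. This happens for monotone mappings [10], for variational inequalities over polyhedra [5], and for generalized equations over $\mathcal C^2$-cone reducible sets [14].

With several objectives, uniqueness cannot be expected. Bianchi et al. [2] studied condition numbers of convex problems under tilts, Sadeghi and Mirdehghan [18] proposed a stability notion for local efficiency, and Xue [20] computed coderivatives of efficient solution mappings. Rahimi and Soleimani-damaneh [16] called a solution *L-stable* if the strictly efficient set has the Aubin property there when each objective receives its own linear perturbation. Their sufficient conditions assume convex objectives and a stable weighted sum problem. The minimizer of that problem then provides one efficient solution for each perturbation, with Lipschitz dependence. However, L-stability can hold without a stable weighted sum [16, Example 4]. This raises a question which, as far as we know, has not been asked: *does L-stability itself allow one to follow an efficient solution continuously as the perturbation varies?*

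Existing results do not decide this. The local selection theorem of Dontchev [4] needs convex values, and Han and Pang [7] treat variational inequalities. The stability results of Wan [19] and of Daniilidis and Pang [3] concern typical problems or typical parameters, rather than a given solution. General Lipschitz set-valued mappings need not have continuous selections [1], even if they are semialgebraic (Example 1 below). Efficient solution mappings are much more rigid, and with one objective they always have such a selection at an L-stable point.

We show that the answer is negative for every number $p\ge2$ of objectives, already for unconstrained $\mathcal C^{1,1}$ problems (Theorem 1). Thus L-stability cannot always be certified by a stable scalarization, weighted or not. We then prove positive results for definable problems with locally Lipschitz objectives and closed feasible sets. With two objectives there is always a Lipschitz branch (Theorem 2). With any number of objectives there is a continuous branch if the strictly efficient set has the maximal local dimension $p-1$, or if the problem is locally unconstrained and $\mathcal C^2$ (Theorem 3). In particular, the answer is positive for all unconstrained real analytic problems.

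Sections 2 and 3 collect definitions and tools. Section 4 contains the counterexample. Section 5 treats two objectives, and Sect. 6 treats any number of objectives by scalarization.

## 2 Preliminaries

We use the Euclidean norm for vectors and the Frobenius norm for matrices. The symbols $\mathbb B(x;\delta)$ and $\mathbb B[x;\delta]$ denote open and closed balls, $d(x;Z)$ is the distance from $x$ to $Z$, and $\mathbf 1=(1,\dots,1)^T\in\mathbb R^p$. The relations $\leqq$ and $<$ between vectors are componentwise. Consider

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad s.t.\quad x\in X.\tag{1}$$

Throughout, $X\subseteq\mathbb R^n$ is closed and $f$ is locally Lipschitz. For $C\in\mathbb R^{p\times n}$ put $f^C(x):=f(x)-Cx$.

A point $x\in Y$ is *strictly efficient* for $f^C$ on a set $Y$ if no $y\in Y\setminus\{x\}$ satisfies $f^C(y)\leqq f^C(x)$. It is *weakly efficient* if no $y\in Y$ satisfies $f^C(y)<f^C(x)$. Given $\bar x\in X$ and $\delta>0$, let $Y:=X\cap\mathbb B[\bar x;\delta]$, and let $M(C)=M_\delta(C)$ be the strictly efficient set of $f^C$ on $Y$.

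**Definition 1** [16] The point $\bar x$ is *L-stable* with radius $\delta$ if $\bar x\in M(0)$ and there are $L>0$ and neighborhoods $\mathcal U$ of $\bar x$ and $\mathcal V$ of $0$ such that
$$M(C)\cap\mathcal U\subseteq M(D)+L\|C-D\|\,\mathbb B[0;1],\qquad C,D\in\mathcal V.$$

**Definition 2** A *branch through $\bar x$* is a mapping $\sigma$, defined on a neighborhood of $0\in\mathbb R^{p\times n}$, with $\sigma(0)=\bar x$ and $\sigma(C)\in M(C)$ for every $C$ in that neighborhood.

Let $\overline M$ be the mapping whose graph is the closure of the graph of $M$, and set
$$t_C(x):=\big(f_i^C(x)-f_p^C(x)\big)_{i<p}\in\mathbb R^{p-1}.$$
Adding a matrix of the form $\mathbf 1u^T$ to $C$ does not change $t_C$.

**Lemma 1**

*(i) Every point of $\overline M(C)$ is weakly efficient. If $x\in M(C)$, $x'\in\overline M(C)$ and $t_C(x)=t_C(x')$, then $x=x'$.*

*(ii) For every $C$ and $y\in Y$, some $x\in\overline M(C)$ satisfies $f^C(x)\leqq f^C(y)$.*

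*(iii) Let $x_0\in M(0)$, $C_j\to0$, $y_j\to x_0$ and $x_j\in Y$. If $f^{C_j}(x_j)\leqq f^{C_j}(y_j)$, then $x_j\to x_0$. In particular, if $\bar x\in M(0)$, then reducing $\delta$ does not change the graph of $M$ near $(0,\bar x)$.*

*(iv) Let $x\in\overline M(C)$. Suppose that for every $u\in\mathbb R^n$ and $\theta>0$ there are $\epsilon>0$ and $x_\epsilon\in\overline M(C+\epsilon\mathbf 1u^T)$ with $\|x_\epsilon-x\|<\theta$ and $t_C(x_\epsilon)=t_C(x)$. Then $x\in M(C)$.*

*Proof* (i) Strict domination is an open condition in $(C,x)$, which gives the first claim. In the second, $f^C(x')-f^C(x)$ is a multiple of $\mathbf 1$. The multiple is nonpositive because $x'$ is weakly efficient, so $x'=x$.

(ii) Put $\psi:=\max_i(f_i^C-f_i^C(y))$. The function $v\mapsto\min_Y(\psi-\langle v,\cdot\rangle)$ is concave, and the minimizer is unique wherever this function is differentiable. Take such points $v_j\to0$, with minimizers $x_j$. Then $x_j\in M(C+\mathbf 1v_j^T)$. Any cluster point $x$ lies in $\overline M(C)$ and satisfies $\psi(x)\le\psi(y)=0$.

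(iii) Every cluster point $x$ of $(x_j)$ satisfies $f(x)\leqq f(x_0)$, so $x=x_0$. Hence, for $(C,y)$ near $(0,\bar x)$, all points dominating $y$ lie in any prescribed smaller ball; compare [16, Theorem 1].

(iv) Suppose that $x'\in Y\setminus\{x\}$ and $f^C(x')\leqq f^C(x)$. Take $u=x'-x$, $\theta=\|u\|$ and $D=C+\epsilon\mathbf 1u^T$. Since $x$ is weakly efficient and $t_C(x_\epsilon)=t_C(x)$, we have $f^C(x_\epsilon)\geqq f^C(x)$. Therefore
$$f^D(x_\epsilon)-f^D(x')\geqq\epsilon\langle u,x'-x_\epsilon\rangle\mathbf 1>0,$$
contrary to (i). □

## 3 Some material from variational analysis and tame geometry

A translation of the variable changes $f^C$ only by a constant, so we assume $\bar x=0$ and $f(0)=0$. If $0$ is L-stable, passing to limits in Definition 1 gives $L\ge1$ and $\delta_0>0$ such that

$$d(x;M(D))\le L\|C-D\|\quad\text{whenever } x\in\overline M(C)\text{ and }\|x\|,\|C\|,\|D\|<\delta_0.\tag{2}$$

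Taking $D=C$ shows that $\overline M(C)$ and the closure of $M(C)$ coincide in $\mathbb B(0;\delta_0)$.

We also use a standard form of Ekeland's argument; see [9].

**Lemma 2** *Let $Z\subseteq\mathbb R^n$ be compact, $\varphi:Z\to[0,\infty)$ continuous, $x\in Z$ and $c>0$. Put*
$$Z_0:=\{x'\in Z:\|x'-x\|\le c(\varphi(x)-\varphi(x'))\}.$$
*Suppose that for every $x'\in Z_0$ with $\varphi(x')>0$ there is $x''\in Z$ with $0<\|x''-x'\|\le c(\varphi(x')-\varphi(x''))$. Then $\varphi$ has a zero within distance $c\varphi(x)$ of $x$.*

*Proof* Such a point $x''$ belongs to $Z_0$. Hence a minimizer of $\varphi$ on the compact set $Z_0$ is a zero. □

"Definable" refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets and the globally subanalytic sets. The latter include the graphs of real analytic functions restricted to closed balls. Problem (1) is *definable near $\bar x$* if $Y$ and $f|_Y$ are definable for some $\delta>0$. Then $M$ and $\overline M$ are definable. We use the following facts [6, Section 4].

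- A definable function on $(0,1)$ is continuous, and constant or strictly monotone, near $0$.
- A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a continuous definable curve in that set.
- A definable set is a finite disjoint union of definable $\mathcal C^2$ manifolds, on each of which a given definable mapping is $\mathcal C^2$. Definable bijections preserve dimension, and $\dim(cl\,Z\setminus Z)<\dim Z$ for nonempty $Z$. Near each of its points, a definable set of dimension at most one consists of that point and finitely many disjoint half-branches.
- A closed definable set has a finite Whitney $\mathcal C^1$ stratification compatible with finitely many given definable subsets. Write $T_z$ for the tangent space of the stratum through $z$. As $z\to z_0$, we have $d(\zeta;T_z)\to0$ uniformly over unit vectors $\zeta\in T_{z_0}$ (condition (a)), and $d\big((z-z_0)/\|z-z_0\|;T_z\big)\to0$ (condition (b)).
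- In a polynomially bounded structure, such as the two examples above, a continuous definable mapping on a compact set is Hölder continuous.

The use of Whitney stratifications to obtain regularity estimates follows Ioffe [9]. Definability and the Aubin property alone do not yield a selection, as the following classical example shows; see, e.g., [11].

*Example 1* The mapping $z\mapsto\{w\in\mathbb C:w^2=z|z|\}$ is semialgebraic and Hausdorff Lipschitz. It has no continuous selection on any circle around $0$.

## 4 An L-stable solution without a continuous branch

Let $M_\infty(C)$ denote the strictly efficient set of $f^C$ on the whole space.

**Theorem 1** *Let $p\ge2$ and $n=p+1$. There is $f:\mathbb R^n\to\mathbb R^p$, with $f_1,\dots,f_{p-1}$ linear and $\nabla f_p$ Lipschitz, that has the following properties.*

*(i) $M_\infty(0)$ is a linear subspace of dimension $p-1$, and $M_\infty$ is Lipschitz in the Hausdorff distance on a neighborhood of $0$.*

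*(ii) No continuous mapping on a neighborhood of $0$ assigns to each $C$ a weakly efficient solution of $f^C$ on $\mathbb R^n$.*

*(iii) For every $\delta>0$, the origin is L-stable with radius $\delta$, and there is no continuous branch through it.*

A gap that rotates with the parameter is a classical way to destroy selections; see [1, Chapter 1]. Here the gap has to arise from domination, and it has to move at bounded speed under all $pn$ perturbations. We obtain it from a helical ridge, repeated at infinitely many scales.

Let $e(s):=(\cos s,\sin s)$. For $(y,s)\in\mathbb R^2\times\mathbb R$ put $u:=\langle y,e(s)\rangle$, $w:=\langle y,e'(s)\rangle$ and
$$h_\pm(y,s):=\tfrac14-\|y-e(s)\|^2\pm2w=\tfrac54-\|y-e(s)\mp e'(s)\|^2.$$
Each $h_\pm$ is positive only where $\frac14<\|y\|<3$. On the set $O:=\{h_+>0,\ h_->0\}$ we have $\|y-e(s)\|<\frac12$, $\frac12<u<\frac32$ and $|w|<\frac18$. Since $\partial_sh_\pm=2w\mp2u$,

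$$\partial_sh_+<-\tfrac34,\qquad\partial_sh_->\tfrac34\qquad\text{on }O.\tag{3}$$

Let $r_j:=16^{-j}$, let $j_0\ge1$ be an integer to be chosen later, and define
$$H_\pm(z):=\sum_{j\ge j_0}r_j\max\{h_\pm(z/r_j),0\},\qquad z=(y,s).$$
The terms are supported in the disjoint shells $r_j/4\le\|y\|\le3r_j$. Hence $H_\pm$ and $\nabla(H_\pm^2)$ are Lipschitz with constants independent of $j_0$, and they vanish where $y=0$.

For parameters $\tau\in\mathbb R$ and $a,v\in\mathbb R^2$ with $\|a\|\le\frac12$ and $\|v\|\le1$, set
$$\tilde H_\pm(y):=H_\pm(y,\tau+\langle a,y\rangle),\qquad J_\pm(y):=\|y-v\|^2+\kappa\tilde H_\pm(y)^2,\qquad J:=\min\{J_+,J_-\}.$$

**Lemma 3** *There are $\kappa>0$, $q\in(0,1)$ and $L_1>0$, independent of $j_0$ and of the parameters, such that the following hold.*

*(a) Every minimizer $y$ of $J$ satisfies $\|y-v\|\le\|v\|/4$ and*
$$\min\{\tilde H_+(y),\tilde H_-(y)\}\le q\max\{\tilde H_+(y),\tilde H_-(y)\}.$$

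*(b) Let $y$ minimize $J$ for $(\tau,a,v)$, and let $(a',v')$ be admissible with $\epsilon:=\|a'-a\|+\|v'-v\|>0$. Then there is $\tau'$ such that $J$ has a unique minimizer $y'$ for $(\tau',a',v')$, and $|\tau'-\tau|+\|y'-y\|\le L_1\epsilon$.*

*Proof* Let $K\ge1$ be a common Lipschitz constant of $\tilde H_\pm$ and $\nabla(\tilde H_\pm^2)$, and take $\kappa\le1/(8K^2)$. Then $J_\pm$ is strongly convex with modulus $1$ and has a $3$-Lipschitz gradient. Its minimizer $y_\pm$ satisfies $y_\pm-v=-\frac\kappa2\nabla(\tilde H_\pm^2)(y_\pm)$. Since $\tilde H_\pm(y)\le K\|y\|$, it follows that

$$\|y_\pm-v\|\le\kappa K\tilde H_\pm(y_\pm),\qquad\|y_\pm-v\|\le2\kappa K^2\|v\|\le\|v\|/4.\tag{4}$$

Put $\omega_\pm:=(\min J_\pm)^{1/2}$. For $\|y\|\le2$, both $\nabla J_\pm(y)$ and $J_\pm(y)^{1/2}$ are uniformly Lipschitz in $(\tau,a,v)$. Hence so are $y_\pm$ and $\omega_\pm$. Moreover, $\|y_\pm-v\|\le\omega_\pm$, and $\omega_\pm=0$ exactly when $\tilde H_\pm(v)=0$. The minimizers of $J$ are $y_+$ if $\omega_+\le\omega_-$, and $y_-$ if $\omega_-\le\omega_+$.

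(a) The first inequality follows from (4). For the second, we may assume $0<\tilde H_+(y)\le\tilde H_-(y)$, so that $y=y_+$. Put $\mu:=\tilde H_+(y)/\tilde H_-(y)$. A gradient step for $J_-$ gives
$$J_+(y)\le\min J_-\le J_-(y)-\tfrac16\|\nabla J_-(y)\|^2.$$
Since $\nabla J_+(y)=0$, we have $\nabla J_-(y)=2\kappa\tilde H_-(\nabla\tilde H_--\mu\nabla\tilde H_+)$. Consequently,
$$\tfrac23\kappa\|\nabla\tilde H_--\mu\nabla\tilde H_+\|^2\le1-\mu^2 .$$
Now $\nabla\tilde H_+-\nabla\tilde H_-=4(e'(s)-ua)$, evaluated at a rescaled point of $O$, and this vector has norm at least $1$. The norm in the last display is therefore at least $1-(1-\mu)K$. Hence $\mu$ is bounded by some $q<1$ that depends only on $\kappa$ and $K$.

(b) We first show that, for $\kappa$ small enough and $c:=\sqrt{\kappa/8}$,

$$\partial_\tau\omega_+\le-c,\qquad\partial_\tau\omega_-\ge c\qquad\text{wherever }\omega_+>0\text{ and }\omega_->0.\tag{5}$$

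At such parameters, $z:=(v,\tau+\langle a,v\rangle)$ lies in $r_jO$ for some $j$. By (4), the points $z_\pm:=(y_\pm,\tau+\langle a,y_\pm\rangle)$ lie in the $j$th shell, within $6\kappa K^2r_j$ of $z$. So (3) gives $\pm\partial_sh_\pm(z_\pm/r_j)\le-\frac12$ if $\kappa$ is small. Also by (4),
$$0<\omega_\pm^2\le2\kappa H_\pm(z_\pm)^2.$$
Differentiating the minimum value gives $\omega_\pm\partial_\tau\omega_\pm=\kappa H_\pm(z_\pm)\,\partial_sh_\pm(z_\pm/r_j)$, and (5) follows.

Suppose that $y=y_+$ and $\omega_+\le\omega_-$ at $(\tau,a,v)$. The other case is symmetric, with $\tau$ decreasing instead of increasing. At $(\tau,a',v')$ we have $\omega_+-\omega_-\le L_2\epsilon$ for a constant $L_2$. There are three cases at these parameters.

- If $\omega_+=0$ or $\omega_+<\omega_-$, then $y_+$ is the unique minimizer. Take $\tau'=\tau$.
- If $\omega_-=0$, then $v'$ is the unique minimizer, and $\|v'-y_+\|\le\omega_+\le L_2\epsilon$. Take $\tau'=\tau$.
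- If $\omega_+\ge\omega_->0$, increase $\tau$. As long as $\omega_+\ge\omega_-$, both functions remain positive by (5), and their difference falls at rate at least $2c$. Hence $\omega_+<\omega_-$ at some $\tau'\in[\tau,\tau+L_2\epsilon/c]$, and there $y_+$ is the unique minimizer.

In each case the required estimate follows from the Lipschitz continuity of $y_+$. □

*Proof of Theorem 1* We first smooth the ridge of $J$ without changing its minimizers. Choose a smooth $\chi:(0,\infty)\to[0,1]$ equal to $1$ on $(0,q]$ and to $0$ on $[1/q,\infty)$. Define
$$\Theta(\alpha,\beta):=\chi(\alpha/\beta)\alpha^2+(1-\chi(\alpha/\beta))\beta^2\qquad(\alpha,\beta>0),$$
and $\Theta:=0$ elsewhere. This function is positively homogeneous of degree two and has a Lipschitz gradient. For $\alpha,\beta\ge0$ it is at least $\min\{\alpha,\beta\}^2$, with equality if $\min\{\alpha,\beta\}\le q\max\{\alpha,\beta\}$. By Lemma 3(a), the function

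$$\|y-v\|^2+\kappa\,\Theta(\tilde H_+(y),\tilde H_-(y))\tag{6}$$

has exactly the same minimizers as $J$.

The function $\Theta(H_+,H_-)=\sum_{j\ge j_0}r_j^2\,\Theta(h_+,h_-)(\cdot/r_j)$ has a Lipschitz gradient, whose norm is at most a constant times $r_{j_0}$. Fix $j_0$ so that this norm is at most $1$. For $x=(y,s)\in\mathbb R^2\times\mathbb R^{p-1}$ put
$$f_i(x):=-s_i\quad(i<p),\qquad f_p(x):=\sum_{i<p}s_i+\tfrac12\|y\|^2+\tfrac\kappa2\,\Theta(H_+,H_-)(y,s_1).$$

For small $C$, the vector $y$ and the numbers $b_i:=-f_i^C(x)$, $i<p$, are linear coordinates on $\mathbb R^n$. Since $\partial f_p/\partial s_i\ge\frac12$, the function $f_p^C$ is strictly increasing in each $b_i$ when $C$ is small. Call a plane $\{b=\text{const}\}$ a *slice*.

A weakly efficient point minimizes $f_p^C$ on its slice. Otherwise we could pass to a better point of the slice and then raise all $b_i$ slightly. By monotonicity in $b$, a point is strictly efficient if and only if it is the unique minimizer on its slice.

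On a slice, $s$ is an affine function of $y$, whose linear part depends smoothly on $C$ and vanishes at $C=0$. Thus $s_1=\tau+\langle a,y\rangle$ there, and $2f_p^C$ equals (6) up to a constant. Here $a=a(C)$ and $v=v(C)$ are smooth and vanish at $0$. We conclude that

$$(y,s)\in M_\infty(C)\iff y\text{ is the unique minimizer of }J\text{ for }\big(s_1-\langle a(C),y\rangle,\ a(C),\ v(C)\big).\tag{7}$$

(i) By Lemma 3(a), $M_\infty(0)=\{0\}\times\mathbb R^{p-1}$. Let $(y,s)\in M_\infty(C)$ and $(a',v'):=(a(D),v(D))$. If $(a',v')=(a(C),v(C))$, then $(y,s)\in M_\infty(D)$. Otherwise, Lemma 3(b) and (7) give the point
$$(y',\ \tau'+\langle a',y'\rangle,\ s_2,\dots,s_{p-1})\in M_\infty(D).$$
Its distance from $(y,s)$ is at most a constant times $\|C-D\|$.

(ii) Suppose that such a mapping exists, and fix a large $j$. Let $C$ have last row $(r_je(\theta),0)$ and all other rows zero. Then $a=0$ and $v=r_je(\theta)$. We obtain a continuous $2\pi$-periodic curve $(y(\theta),s(\theta))$ such that $y(\theta)$ minimizes $J$ for $\tau=s_1(\theta)$.

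By Lemma 3(a), $\|y(\theta)-r_je(\theta)\|\le r_j/4$, so $y(\theta)$ winds once around the origin. The loop $e(s_1(\theta)/r_j)$ has winding number zero, because $s_1$ is real-valued and periodic. Hence, for some $\theta$, the vector $y(\theta)$ is a positive multiple of $e(s_1(\theta)/r_j)$. At that point $w=0$, and
$$\tilde H_+=\tilde H_-=r_j\Big(\tfrac14-\big(\|y\|/r_j-1\big)^2\Big)>0.$$
This contradicts Lemma 3(a).

(iii) For $(C,x)$ near $(0,0)$, all minimizers on the slice through $x$ lie in $\mathbb B(0;\delta)$, by Lemma 3(a). Thus $M_\delta$ and $M_\infty$ have the same graph near $(0,0)$, and (iii) follows from (i) and (ii). □

By (ii), no scalarization of this problem can have a solution that is unique, weakly efficient and continuous in $C$. So the sufficient conditions in [16, Section 5] have no converse for nonconvex problems, whatever scalarization replaces the weighted sum.

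## 5 Lipschitz branches for two objectives

The example above is not definable. For two objectives, definability restores the full Lipschitz conclusion of the scalar theory, and the monodromy of Example 1 cannot occur.

**Theorem 2** *Let $p=2$, let $X$ be closed and $f$ locally Lipschitz, and let (1) be definable near $\bar x$. If $\bar x$ is L-stable, then there is a Lipschitz branch through $\bar x$.*

*Proof* By Lemma 1(iii), we may reduce $\delta$ whenever convenient. Let $\ell$ be a Lipschitz constant of $f$ on $Y$.

**Case 1: $0$ is isolated in $M(0)$.** By (2), $\|x\|\le L\|C\|$ for all $(C,x)$ in the graph of $\overline M$ near $(0,0)$. Lemma 1(ii) and (iii), applied with $C=0$, give $f(y)\geqq0$ for $y\in Y$ near $0$.

Suppose that $f_1(y)=0$ for some small $y\neq0$ in $Y$. Put $C=\epsilon\mathbf 1y^T$ with $\epsilon=1/(2L)$. The same two assertions give $x\in\overline M(C)$ near $0$ with $f^C(x)\leqq f^C(y)$. Then
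$$-\epsilon\|y\|^2=f_1^C(y)\ge f_1^C(x)\ge-\epsilon\|y\|\|x\|\ge-\sqrt2L\epsilon^2\|y\|^2,$$
which is impossible. After reducing $\delta$, the origin is therefore the only minimizer of $f_1$ on $Y$.

The convex function $g(c):=\max_{x\in Y}(\langle c,x\rangle-f_1(x))$ is differentiable exactly where the maximizer is unique. That maximizer is then $\nabla g(c)$. It belongs to $M(C)$ for every $C$ with first row $c$, and it tends to $0$ as $c\to0$.

Let $c\ne c'$ be small points of differentiability, and put $x=\nabla g(c)$ and $x'=\nabla g(c')$. For $\|d\|=\delta_0/2$, let $C$ have rows $c,d$ and let $C'$ have rows $c',d$. By (2), some $y\in M(C')$ satisfies $\|y-x\|\le2L\|c-c'\|$. Since $x'$ minimizes $f_1^{C'}$ and $y$ is strictly efficient, $f_2^{C'}(y)\le f_2^{C'}(x')$. Hence
$$f_2(x)-f_2(x')+\langle d,x'-x\rangle\le2L(\ell+\delta_0)\|c-c'\|.$$
Interchange $c$ and $c'$, replace $d$ by $-d$, and add the two inequalities. Maximizing over $d$ gives
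$$\delta_0\|x-x'\|\le4L(\ell+\delta_0)\|c-c'\|.$$
So $\nabla g$ is Lipschitz on its dense domain near $0$. The subdifferential of $g$ is the closed convex hull of the limits of gradients [17, Theorem 25.6]. Therefore $g$ is differentiable near $0$. Assigning to $C$ the value of $\nabla g$ at its first row defines a Lipschitz branch.

**Case 2: $0$ is not isolated in $M(0)$.** We intersect the efficient set with spheres.

*Step 1: the intersections move in a Lipschitz way.* Take a Whitney stratification of the graph of $\overline M$. By condition (b) at the origin, there are $\eta\in(0,1)$ and $r_0\in(0,\delta_0)$ with the following property. If $x\in\overline M(C)$, $\|C\|<\eta\|x\|$ and $\|x\|<r_0$, then the stratum through $(C,x)$ has a tangent vector $(E,\xi)$ with
$$\big\|\xi-x/\|x\|\big\|+L\|E\|<\tfrac14.$$
Follow curves in the stratum with velocities $\pm(E,\xi)$, and use (2) to return to the parameter $C$. For small $\theta>0$, this gives $x^\pm_\theta\in\overline M(C)$ within $\theta/3$ of $x\pm\theta x/\|x\|$. Thus

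$$\pm(\|x_\theta^\pm\|-\|x\|)\ge2\theta/3,\qquad\|x_\theta^\pm-x\|\le4\theta/3.\tag{8}$$

On the open convex set $\Omega:=\{(C,\rho):\|C\|<\eta\rho,\ \rho<r_0\}$, define
$$N(C,\rho):=\{x\in\overline M(C):\|x\|=\rho\}.$$
Apply (2), and then Lemma 2 on $\overline M(D)$ with $\varphi=\big|\|\cdot\|-\rho'\big|$ and $c=2$. The hypothesis of that lemma holds by (8). We obtain, locally on $\Omega$,

$$d(x;N(D,\rho'))\le3L\|C-D\|+2|\rho-\rho'|,\qquad x\in N(C,\rho).\tag{9}$$

The set where $N\ne\emptyset$ is open by (9) and closed in $\Omega$ by compactness. It is nonempty because $0$ is not isolated. Hence $N$ has nonempty values on all of $\Omega$.

*Step 2: the efficient set is locally an arc.* Fix $(C,\rho)\in\Omega$ and $x\in N(C,\rho)$. The scalar function $t_C$ is injective on $M(C)$, so $\dim M(C)\le1$. Near $x$, the set $\overline M(C)$ therefore consists of $x$ and finitely many half-branches contained in $M(C)$.

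On each half-branch $t_C$ is strictly monotone. By injectivity, $t_C>t_C(x)$ on at most one of them, and $t_C<t_C(x)$ on at most one. By (8), the norm increases along one half-branch and decreases along another. So there are exactly two. Near $x$, the set $\overline M(C)$ is thus an arc $\gamma$ with $\|\gamma(r)\|=r$ and $\gamma(\rho)=x$, along which $t_C$ is strictly monotone.

Fix $\theta>0$ so small that $I:=[\rho-\theta,\rho+\theta]$ satisfies $\{C\}\times I\subset\Omega$ and every point of $\overline M(C)$ within $2\theta$ of $x$ lies on $\gamma$. Let $x'\in N(D,\rho')$, with $(D,\rho',x')$ near $(C,\rho,x)$. Apply (9) along finer and finer partitions of $I$ and use the Arzelà–Ascoli theorem, as in [8]. This gives a $2$-Lipschitz curve
$$\tilde\gamma:I\to\overline M(D),\qquad\|\tilde\gamma(r)\|=r,\qquad\tilde\gamma(\rho')=x'.$$
As $(D,\rho',x')\to(C,\rho,x)$, every uniform limit of these curves equals $\gamma$. The intermediate value theorem now yields:

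(∗) for all $(D,\rho',x')$ close enough to $(C,\rho,x)$, the function $t_D\circ\tilde\gamma$ takes every value in a fixed neighborhood of $t_C(x)$.

*Step 3: selection.* Take $D=C+\epsilon\mathbf 1u^T$ with $\epsilon$ small and $\rho'=\rho$, and choose $x'$ by (9). Then (∗) provides $x_\epsilon\in\overline M(D)$ with $t_C(x_\epsilon)=t_C(x)$ and $\|x_\epsilon-x\|\le3\theta$. Since $\theta$ is arbitrarily small, Lemma 1(iv) gives $x\in M(C)$. Hence $N(C,\rho)\subseteq M(C)$ throughout $\Omega$.

Next, let $x',x''\in N(D,\rho')$ both be close to $x$, with $(D,\rho')$ close to $(C,\rho)$. By (∗), $t_D(x'')=t_D(\tilde\gamma(r))$ for some $r\in I$. Lemma 1(i) gives $x''=\tilde\gamma(r)$. Comparing norms, $r=\rho'$, and so $x''=x'$. Thus $N$ is single-valued near each point of its graph.

Let $\varsigma(C,\rho)$ be the point of $N(C,\rho)$ at which $t_C$ is least. It is unique by Lemma 1(i), and it is continuous because $N$ is continuous and compact-valued. By local single-valuedness, $\varsigma$ locally satisfies the Lipschitz estimate (9). Since $\Omega$ is convex, $\varsigma$ is Lipschitz on $\Omega$. Finally, $\|\varsigma(C,\rho)\|=\rho$, so
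$$\sigma(C):=\varsigma\big(C,\,2\|C\|/\eta\big),\qquad\sigma(0):=0,$$
is a Lipschitz branch. □

## 6 Scalarization and continuous branches

For general $p$, we approximate $\bar x$ by efficient points that are stable for a nonlinear scalarization, and then let the scalarization depend on $\|C\|$.

Let $\Psi(b,z)$ be a continuous definable function of $b\in\mathbb R^p$ and a finite-dimensional parameter $z$, nondecreasing in each $b_i$. Call $x_0$ *$\Psi$-regular* if, for some $z$, the function $\Psi(f^C(\cdot),z)$ has a unique minimizer on $Y$ for all small $C$, and this minimizer is $x_0$ for $C=0$.

**Lemma 4** *Let $Y$ and $f|_Y$ be definable and let $0\in M(0)$. If $0$ is in the closure of the set of $\Psi$-regular points, then there is a continuous definable branch through $0$.*

*Proof* The set of $\Psi$-regular points is definable. Choose a definable curve $\gamma(r)$ in it, possibly constant, with $\gamma(r)\to0$ as $r\downarrow0$. Choose corresponding parameters $z(r)$ definably. Both are continuous for small $r>0$.

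Let $\varsigma(C,r)$ be the minimizer of $\Psi(f^C(\cdot),z(r))$ on $Y$ whenever it is unique. It belongs to $M(C)$ by the monotonicity of $\Psi$. It is continuous on its domain because $Y$ is compact.

Let $\mu(r)$ be half the supremum of all $m\le r$ such that, for $\|C\|\le m$, the point $\varsigma(C,r)$ exists and lies within $r$ of $\gamma(r)$. The function $\mu$ is positive and definable, and it tends to $0$. Hence it is continuous and strictly increasing for small $r$. The required branch is $\sigma(C):=\varsigma(C,\mu^{-1}(\|C\|))$, with $\sigma(0):=0$. □

By Lemma 1(i), $\dim M(0)\le p-1$ for definable problems. Condition (a) below says that this bound is attained at $\bar x$.

**Theorem 3** *Let $X$ be closed and $f$ locally Lipschitz, let (1) be definable near $\bar x$, and let $\bar x$ be L-stable. Assume either of the following.*

*(a) $M(0)\cap\mathcal U$ has dimension $p-1$ for every sufficiently small ball $\mathcal U$ centered at $\bar x$.*

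*(b) $\bar x$ is an interior point of $X$, and $f$ is of class $\mathcal C^2$ near $\bar x$.*

*Then there is a continuous definable branch through $\bar x$. If the structure is polynomially bounded, the branch is Hölder continuous near $0$.*

*Proof* It suffices to find $\Psi$-regular points arbitrarily close to $\bar x=0$.

Assume (a). Take a Whitney stratification of
$$\mathcal G:=\{(C,x,t_C(x)):x\in\overline M(C)\}$$
compatible with the subset $\{(0,x,t_0(x)):x\in M(0)\}$. Arbitrarily close to the origin, this subset contains points of a stratum of dimension $p-1$. The projection of that stratum to the last component is injective by Lemma 1(i), so its derivative is invertible on a dense set. Choose a point $(0,x_0,t^0)$ of this dense set, with $x_0$ as close to $0$ as desired.

There is $c>0$ such that, for each unit vector $d\in\mathbb R^{p-1}$, the tangent space at this point contains a vector $(0,\xi,d)$ with $\|\xi\|\le c$. By Whitney's condition (a), the stratum through any nearby point $(C,x,t_C(x))$ has a tangent vector as close to $(0,\xi,d)$ as we wish, uniformly in $d$. Follow a curve with that velocity, and return to the parameter $C$ by (2). Since $t_C(x)$ is Lipschitz in $(C,x)$, we obtain, for small $\theta>0$, points $x_\theta\in\overline M(C)$ with
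$$\|x_\theta-x\|\le(c+1)\theta,\qquad\|t_C(x_\theta)-t_C(x)-\theta d\|\le\theta/2.$$
Choose $d$ in the direction of $t^0-t_C(x)$ and apply Lemma 2 to $\varphi=\|t_C(\cdot)-t^0\|$. For all $(C,x)$ in the graph of $\overline M$ near $(0,x_0)$, this gives

$$d\big(x;\{x'\in\overline M(C):t_C(x')=t^0\}\big)\le2(c+1)\|t_C(x)-t^0\|.\tag{10}$$

By (2) and (10), for small $C$ there is $x(C)\in\overline M(C)$ with $t_C(x(C))=t^0$ and $\|x(C)-x_0\|=O(\|C\|)$. Apply (2) and (10) once more, starting from $x(C)$ and with $D=C+\epsilon\mathbf 1u^T$. We get $x_\epsilon\in\overline M(D)$ with $t_C(x_\epsilon)=t^0$ and $\|x_\epsilon-x(C)\|=O(\epsilon)$. Hence $x(C)\in M(C)$ by Lemma 1(iv).

The vector $f^C(x(C))-f(x_0)$ is a multiple of $\mathbf 1$. Strict efficiency therefore makes $x(C)$ the unique minimizer of $\max_i(f_i^C-f_i(x_0))$ on $Y$. Thus $x_0$ is $\Psi$-regular for $\Psi(b,z):=\max_i(b_i-z_i)$.

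Now assume (b). Decompose the intersection of $M(0)$ with a small open ball around $0$ into finitely many $\mathcal C^2$ manifolds. Take one of the largest dimension, possibly zero, and remove from it the closures of the others. We obtain a nonempty manifold $S$ which coincides with $\overline M(0)$ near each of its points.

Consider the points $x\in S$ that have a unit tangent vector $\xi$ with $\nabla f(x)\xi\geqq0$. They form a set with empty interior in $S$. Otherwise, definable choice would give a continuous field of such vectors on an open subset. All objectives would be nondecreasing along an integral curve, contrary to strict efficiency.

Choose $x_0\in S$ outside this set, translate so that $x_0=0$ and $f(x_0)=0$, and put $A:=\nabla f(0)$. Then $\max_i(A\xi)_i>0$ for every nonzero $\xi\in T_0S$. Consequently, for some $c>0$,

$$\|s\|\le c\max_if_i(s)\qquad\text{for }s\in S\text{ near }0.\tag{11}$$

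The subspace $A(T_0S)$ meets the nonnegative orthant only at $0$. By Stiemke's theorem, it is orthogonal to some $\lambda>0$ with $\sum_i\lambda_i=1$.

We claim that

$$\lambda^TA=0,\qquad W:=\nabla^2\langle\lambda,f\rangle(0)\ \text{ is positive definite on }\ker A.\tag{12}$$

For $y$ near $0$, Lemma 1(ii) and (iii) give $s\in S$ near $0$ with $f(s)\leqq f(y)$. By (11), $\|s\|=O(\|y\|)$. The restriction of $\langle\lambda,f\rangle$ to $S$ is stationary at $0$, so
$$\langle\lambda,f(y)\rangle\ge\langle\lambda,f(s)\rangle\ge-O(\|y\|^2).$$
This proves $\lambda^TA=0$.

Next, let $u\in\ker A$ be a unit vector and fix $R>0$. For $\epsilon\downarrow0$, put $y:=R\epsilon u$ and $C:=\epsilon\mathbf 1u^T$. By Lemma 1(ii) and (iii), there are $x\in\overline M(C)$ with $x\to0$ and
$$f^C(x)\leqq f^C(y)=O(\epsilon^2).$$
By (2), some $s\in S$ satisfies $\|x-s\|\le\sqrt pL\epsilon$. Hence $\max_if_i(s)$ is bounded above by a constant times $\epsilon$, and (11) gives $\|x\|\le c_1\epsilon$ for small $\epsilon$, with $c_1$ independent of $R$. Since $\lambda^TA=0$, there is $c_2$, also independent of $R$, such that
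$$-c_2\epsilon^2\le\langle\lambda,f^C(x)\rangle\le\langle\lambda,f^C(y)\rangle=\tfrac12R^2\epsilon^2\langle u,Wu\rangle-R\epsilon^2+o(\epsilon^2).$$
Taking $R>c_2$ proves (12).

We now convexify by powers of the objectives, a device going back to Li [13]. With $z=(\lambda,\beta,b^0)$, $\lambda>0$ and $\beta>0$, set
$$\Psi(b,z):=\sum_i\lambda_i\max\{1+\beta(b_i-b_i^0),0\}^3,$$
and take $b^0=f(x_0)=0$. The function $\Psi(f(\cdot),z)$ has value $1$ and zero gradient at $0$. Its Hessian there is
$$3\beta\Big(W+2\beta\sum_i\lambda_i\nabla f_i(0)\nabla f_i(0)^T\Big).$$
By (12), this matrix is positive definite for all $\beta\ge\beta_1$, say. So for $\beta=\beta_1$, the point $0$ is the unique minimizer on some open neighborhood $\mathcal U$. The same holds on $\mathcal U$ for $\beta\ge\beta_1$, because $(\Psi(b,z)-1)/\beta$ is nondecreasing in $\beta$ by convexity.

On the compact set $Y\setminus\mathcal U$, strict efficiency bounds $\max_if_i$ below by a positive constant. Hence, for large $\beta$, the point $0$ is the unique minimizer on $Y$. For small $C$, all minimizers of $\Psi(f^C(\cdot),z)$ lie in a fixed ball around $0$ on which this function is strictly convex. The minimizer is therefore unique, and $x_0$ is $\Psi$-regular. □

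**Corollary 1** *If $X=\mathbb R^n$ and $f$ is real analytic, then every L-stable solution lies on a Hölder continuous branch. If $p=2$, it lies on a Lipschitz branch.*

*Proof* The restriction of $f$ to a closed ball is globally subanalytic. Apply Theorems 3(b) and 2. □

The problem in Theorem 1 satisfies all assumptions of Theorem 3(a), and for $p=2$ all assumptions of Theorem 2, except definability. So definability cannot be dropped from those two results.

Three questions remain open here. The first is whether a continuous branch exists for definable problems with $p\ge3$ that satisfy neither (a) nor (b). The second is whether the branch in Theorem 3 can always be chosen Lipschitz. The third is whether definability is needed in case (b).

## References

1. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
2. Bianchi, M., Miglierina, E., Molho, E., Pini, R.: Some results on condition numbers in convex multiobjective optimization. arXiv:1201.5795 (2012)
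3. Daniilidis, A., Pang, C.H.J.: Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373 (2009)
4. Dontchev, A.L.: An inverse function theorem for metrically regular mappings. arXiv:math/0209222 (2002)
5. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
7. Han, S., Pang, J.-S.: Continuous selections of solutions to parametric variational inequalities. SIAM J. Optim. **34** (2024)
8. Hermes, H.: On continuous and measurable selections and the existence of solutions of generalized differential equations. Proc. Amer. Math. Soc. **29**, 535–542 (1971)
9. Ioffe, A.D.: Variational Analysis of Regular Mappings. Springer, Cham (2017)
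10. Kenderov, P.: Semi-continuity of set-valued monotone mappings. Fund. Math. **88**, 61–69 (1975)
11. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
12. Levy, A.B., Poliquin, R.A., Rockafellar, R.T.: Stability of locally optimal solutions. SIAM J. Optim. **10**, 580–604 (2000)
13. Li, D.: Convexification of a noninferior frontier. J. Optim. Theory Appl. **88**, 177–196 (1996)
14. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
15. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
16. Rahimi, M., Soleimani-damaneh, M.: Aubin property for solution set in multi-objective programming. J. Glob. Optim. **85** (2023)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Sadeghi, S., Mirdehghan, S.M.: Stability of local efficiency in multiobjective optimization. J. Optim. Theory Appl. **178**, 591–613 (2018)
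19. Wan, Y.H.: On the algebraic criteria for local Pareto optima. II. Trans. Amer. Math. Soc. **245**, 385–397 (1978)
20. Xue, X.: Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in parametric vector optimization. J. Inequal. Appl. **2020**, 231 (2020)
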